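\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Lens{\mathcal L}
\newcommand\floor[1]{\lfloor #1\rfloor}
\newcommand\ceil[1]{\lceil #1\rceil}
\newcommand\muor{\mu_{\cup}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title{Limits of the ensemble computation approach\\ to the Hough transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khanipov's partition trees compute the classical Hough transform of an $n\times n$ image in $O(n^3/\log n)$ additions. The same bound holds for the vertical shifts of any $n$ function graphs whose consecutive differences take two values. We show that in this generality the bound is optimal for circuits without subtraction, the worst-case complexity being $(1+o(1))\,n^3/\log_2 n$. The order $n^3/\log n$ is attained even by connected monotone curves within $n^\delta$ of the straight lines, for any fixed $\delta>0$. Some such curves within $\frac12+\eta$ of the lines need $\Omega(n^3/\log^2 n)$ additions, for any fixed $\eta>0$. For exactly rounded lines we determine the power of the method itself: Khanipov's tree has weight $\Theta(n^{8/3})$, and no partition tree is better by more than a constant factor. This last lower bound holds for every circuit in which the two summands of each addition can be separated by a straight line.
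\end{abstract}

\section{Introduction}

The Hough transform sums an image along the members of a family of digital lines. In its classical form, for an $n\times n$ image and one quadrant of directions, the lines are
\begin{equation}\label{lines}
y=\left[\frac{e}{n-1}\,x\right]+s,\qquad e=0,1,\dots,n-1,
\end{equation}
where $[\cdot]$ is rounding to the nearest integer, $e$ is the \emph{elevation} and $s$ is the \emph{shift}. We take $y$ and $s$ modulo $n$, so there are $n^2$ lines of $n$ pixels each. Summing them one by one costs about $n^3$ additions. The question is how much can be saved by sharing partial sums.

Large savings are possible if one may choose convenient approximations to the lines. The fast Hough transform (FHT) of Brady and Yong~\cite{BY} uses $O(n^2\log n)$ additions, and its patterns deviate from straight lines by $O(\log n)$. Kazimirov and Nikolaev~\cite{KN}, developing an idea of Brady~\cite{Brady}, reach deviation $\frac12+\eta$ with $O(n^2\log^3n)$ additions for any fixed $\eta>0$.

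For the lines~(\ref{lines}) themselves, Khanipov~\cite{Kh} obtained the bound $O(n^3/\log n)$. The lines of one elevation partition the image, and his algorithm arranges common refinements of these partitions in a \emph{partition tree}. He noted that the estimate needs only one property: the difference of the functions defining two consecutive elevations takes at most two values. He also proposed a greedy choice of the tree. Since his construction gives $n^2\log_2n$ on the FHT patterns, he suggested that on the lines~(\ref{lines}) it might do much better than the proved estimate. Later, Nikolaev et al.~\cite{ASD} reached $O(n^{8/3})$, for $n$ a power of $8$, with a different algorithm, ASD2. The comparison in~\cite{KN} still lists Khanipov's algorithm as $O(n^3/\log n)$. The best published lower bound known to us, for the lines~(\ref{lines}) or for approximations of bounded deviation, is $\Omega(n^2\log n)$~\cite{KhLow}.

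In this paper we determine how far the estimate of~\cite{Kh} can be improved under its own hypothesis, and how far the method can be improved on exact lines. All circuits are without subtraction.

The estimate can be improved only in the constant. Under the two-value hypothesis, the largest possible complexity is
$$(1+o(1))\,\frac{n^3}{\log_2n}$$
(theorem~\ref{sharp}), whereas~\cite{Kh} has the constant $4$. One might hope that the hard families look nothing like lines, but this is not so. For every $2\le\Delta\le n$ we construct connected monotone curves which satisfy the hypothesis, have the same endpoints as~(\ref{lines}), deviate from straight lines by at most $\Delta$, and need
$$\Omega\!\left(\frac{n^3\log\Delta}{\log^2n}\right)$$
additions (theorem~\ref{multi}). For $\Delta=n^\delta$, Khanipov's algorithm is thus optimal on these curves among all circuits, up to a constant factor. The bound $\Omega(n^3/\log^2n)$ persists at deviation $\frac12+\eta$ (theorem~\ref{half}), while at deviation $\frac12$ there is always a circuit of size $O(n^{8/3})$.

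On exact lines the method gives $\Theta(n^{8/3})$ (theorem~\ref{hough}). The tree of~\cite{Kh} already has this weight, and no other tree, greedy or not, has a smaller order. The lower bound applies to all \emph{separated} circuits, in which a straight line can be drawn between the two summands of every addition. These also include all schemes that assemble the lines~(\ref{lines}) by joining left and right parts, which is the principle behind ASD2. We do not claim this bound for unrestricted circuits.

Our bounds for unrestricted circuits descend from the method of matrices without large all-ones submatrices, due to Nechiporuk, Mehlhorn and Pippenger (see~\cite{JS,Mehlhorn}, and~\cite{GS} for its use with random circulant matrices). For connected curves the standard form of this method stops at $n^3/\log^2n$ (remark~\ref{barrier}). We get past that point by measuring sets of columns and elevations on many scales at once. The bound for separated circuits counts pixels close to the boundary of a strip, an idea from halfspace range searching~\cite{BCP,AMX}. Its order, the number of points to the power $4/3$, also appears in Erickson's bound for partitioning algorithms~\cite{Erickson}. In those works the point set can be chosen for the proof, whereas here both the points and the lines are prescribed.

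Section~\ref{facts} collects three facts about rounding, and section~\ref{framework} sets up circuits and partition trees. Section~\ref{few} finds the sharp constant, section~\ref{near} constructs hard ensembles of nearly straight lines, and section~\ref{exact} treats exact lines. Section~\ref{discussion} describes the scope of the results and what remains open.

\section{Notations and auxiliary facts}\label{facts}

Throughout, $n$ is sufficiently large and
$$N=n-1,\qquad X=\{0,1,\dots,N\},\qquad J=X\cap[N/4,\,3N/4],\qquad \Lambda=\log_2n.$$
For a real $t$, we write $[t]=\floor{t+\frac12}$, denote the fractional part by $\{t\}$, and denote the distance to the nearest integer by $\|t\|$. For $e,x\in X$ put
$$g_e(x)=[ex/N],\qquad \theta(e,x)=\{ex/N+\tfrac12\}=ex/N+\tfrac12-g_e(x).$$
Both expressions are symmetric in $e$ and $x$.

\begin{proposition}\label{count}
Let $A\subseteq\{0,\dots,N-1\}$ and $0<t\le1$. The number of pairs $(e,x)$ with $e\in A$, $0\le x<N$ and $\theta(e,x)<t$ differs from $tN|A|$ by at most $2N^{3/2}$.
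\end{proposition}
\begin{proof}
Fix $e$ and let $d=\gcd(e,N)$. As $x$ varies, $\theta(e,x)$ runs $d$ times through $N/d$ equally spaced points of $\mathbb R/\mathbb Z$. Hence the count for this $e$ differs from $tN$ by at most $d$. Each divisor $d$ of $N$ occurs for at most $N/d$ values of $e$, and there are at most $2\sqrt N$ divisors.
\end{proof}

\begin{proposition}\label{weyl}
For a fixed subinterval of $[0,1)$ of length $t$, the number of pairs $(e,x)\in J^2$ with $\theta(e,x)$ in this subinterval is $(t/4+o(1))\,n^2$.
\end{proposition}
\begin{proof}
For a fixed integer $k\ne0$, the Cauchy--Schwarz inequality and orthogonality give
$$\Big|\sum_{e,x\in J}\exp(2\pi ikex/N)\Big|^2\le |J|\,N\cdot\#\{(x,x')\in J^2: N\mid k(x-x')\}\le |k|\,N\,|J|^2.$$
So the sum is $o(|J|^2)$, and Weyl's criterion applies.
\end{proof}

The next estimate is a weak form of the known count of digital segments~\cite{Mignosi}.

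\begin{proposition}\label{cubic}
There are at most $k^3$ different sequences $(\floor{\theta+j\alpha})_{0\le j<k}$ with $0\le\theta<1$ and $0\le\alpha\le1$.
\end{proposition}
\begin{proof}
Every term of $(\floor{j\alpha})_{j<k}$ is nondecreasing in $\alpha$, and the sum of the terms lies between $0$ and $k(k-1)/2$. So this sequence takes at most $k^2$ values. It determines the order of the indices $j$ by $\{j\alpha\}$, with ties broken by $j$. Indeed, for $i<j$ we have $\{i\alpha\}\le\{j\alpha\}$ exactly when $\floor{j\alpha}=\floor{i\alpha}+\floor{(j-i)\alpha}$. Adding $\theta$ increases by one the terms with $\{j\alpha\}\ge1-\theta$. These form a final segment of the order that does not contain $0$, and there are $k$ such segments.
\end{proof}

\section{Ensemble computation on images}\label{framework}

\subsection{Families, circuits and partition trees}

The \emph{image} is the set of \emph{pixels} $X\times\mathbb Z_n$, and its nonempty subsets are \emph{patterns}. A \emph{family} $f$ consists of functions $f_e\colon X\to\mathbb Z$, $e\in X$. Its \emph{ensemble} consists of the \emph{lines}
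$$L_{e,s}=\{(x,\ (f_e(x)+s)\bmod n): x\in X\},\qquad e\in X,\ s\in\mathbb Z_n.$$
Lines are counted by their indices $(e,s)$, even if some of them coincide as sets. The $n$ lines of elevation $e$ form a partition $\Lens_e$ of the image. In particular, different lines through a common pixel have different elevations.

\begin{definition}
A family is $C$-valued if each function $f_e-f_{e-1}$ takes at most $C$ values modulo $n$. It is regular if $f_e(0)=0$ and $f_e(N)=e$ for all $e$, and all the differences
$$f_e(x)-f_e(x-1),\qquad f_e(x)-f_{e-1}(x)$$
belong to $\{0,1\}$. Its deviation is $\max_{e,x}|f_e(x)-ex/N|$.
\end{definition}

A regular family is $2$-valued, and its graphs are monotone $8$-connected curves. The \emph{Hough family} $g$ is regular and has deviation at most $\frac12$.

A \emph{circuit} is a directed acyclic graph whose sources are the pixels and whose other nodes, the \emph{gates}, have two incoming edges. A source carries its pixel, and a gate carries the union of the patterns of its two \emph{operands}. We often identify a node with its pattern. The circuit \emph{computes} $f$ if every line is carried by some node. We discard gates from which no such node can be reached, so every node is contained in a line.

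Let $\muor(f)$ be the least number of gates in a circuit computing $f$. Let $\mu(f)$ be the same minimum when all unions must be disjoint. Thus $\mu$ is the additive complexity studied in~\cite{Kh}, and $\muor$ corresponds to replacing addition by Boolean OR.

A \emph{partition tree} for $f$ is a rooted tree in which every node has at most two children. Its nodes are partitions of the image, and each node refines its children. The root is the partition into single pixels, and the leaves are $\Lens_0,\dots,\Lens_N$. An edge $\mathcal A\to\mathcal B$ has weight $|\mathcal A|-|\mathcal B|$, the number of disjoint unions needed to assemble $\mathcal B$ from $\mathcal A$. Let $\tau(f)$ be the least total weight of such a tree. Then
$$\muor(f)\le\mu(f)\le\tau(f).$$
The root has $n^2$ parts, and so do all the leaves together. Collecting terms therefore gives the following formula for the total weight~\cite[corollary 3.18]{Kh}:
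\begin{equation}\label{weight}
\omega=\sum_{\mathcal D\text{ has two children}}|\mathcal D|.
\end{equation}

For nonempty $T\subseteq X$, let $\Lens_T$ be the coarsest common refinement of the $\Lens_e$, $e\in T$. Choose $e_0\in T$, and let $p(T)$ be the number of different vectors $((f_e(x)-f_{e_0}(x))\bmod n)_{e\in T}$, $x\in X$. The part of $\Lens_T$ containing $(x,y)$ is specified by the shifts $y-f_e(x)$, $e\in T$. Equivalently, it is specified by one of these vectors and the arbitrary residue $y-f_{e_0}(x)$. Hence
\begin{equation}\label{types}
|\Lens_T|=n\,p(T),\qquad p(T)\le n.
\end{equation}
The \emph{dyadic tree} has, below the root, the nodes $\Lens_T$ with $T=X\cap[i2^k,(i+1)2^k)\neq\varnothing$, $0\le k\le\ceil\Lambda$. This is the tree built by algorithm~2 of~\cite{Kh}. By~\cite[section 5.3]{Kh}, its weight is at most $(4+o(1))\,n^3/\Lambda$ for every $2$-valued family.

\subsection{Marked pixels}

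Three of our lower bounds mark some pixels on each line and count the gates that collect them. The marking may depend on the line.

\begin{proposition}\label{marks}
Suppose that a circuit computes a line $\ell$ on which $M$ pixels are marked.
\begin{enumerate}
\item At least $M-1$ gates contained in $\ell$ have two distinct marked pixels, one in each operand.
\item For every integer $r\ge2$, at least $M/r-1$ gates contained in $\ell$ have $r$ or more marked pixels.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume $M\ge1$ and fix a node carrying $\ell$. For every other node from which it can be reached, keep one outgoing edge that starts a path to it. The resulting paths from the marked pixels form a tree with $M$ leaves, all of whose nodes are contained in $\ell$. Exactly $M-1$ nodes have two children in this tree, which proves the first statement.

Let $q$ nodes of the tree have at least $r$ leaves below them. These nodes are gates, and if $q>0$ they form a subtree containing the root. Removing them leaves at most $q+1$ trees with fewer than $r$ leaves each. So $M\le(q+1)r$.
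\end{proof}

\subsection{Flat pairs and lifts}

Let $S,T\subseteq X$ be nonempty sets of columns and elevations. We call the pair $(S,T)$ \emph{flat} if, for all $x,x'\in S$, the integer $f_e(x)-f_e(x')$ is the same for all $e\in T$. Flatness passes to nonempty subsets.

\begin{proposition}\label{flat}
Let $f$ be regular. If a pattern with column set $S$ is contained in a line of every elevation $e\in T$, then $(S,T)$ is flat.
\end{proposition}
\begin{proof}
For $x>x'$ in $S$, the pattern determines $f_e(x)-f_e(x')$ modulo $n$. By regularity this integer lies between $0$ and $n-1$.
\end{proof}

For a regular family, a pattern $P$ with column set $S$ in a line of elevation $e$ therefore has a planar \emph{lift} $\{(x,f_e(x)):x\in S\}$. Up to an integer vertical translation, the lift does not depend on the line. Fix one lift and identify $P$ with it. For every line $\ell\supseteq P$, of elevation $e$, there is an integer $s_\ell$ such that $P$ lies on the graph of $f_e+s_\ell$. The \emph{depth} with respect to $\ell$ is the affine function
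\begin{equation}\label{depth}
u_\ell(x,y)=ex/N+\tfrac12+s_\ell-y.
\end{equation}
At the pixel of $P$ in column $x$ it equals $ex/N+\frac12-f_e(x)$, which is congruent to $\theta(e,x)$ modulo $1$.

\section{Ensembles with few-valued differences}\label{few}

In this section $C\ge2$ is a fixed integer, implied constants may depend on it, and $\lambda=\log_Cn$. The upper bound is Lupanov's grouping~\cite{Lupanov}, written as a partition tree.

\begin{proposition}\label{few_upper}
Every $C$-valued family has $\tau(f)\le(1+O(\lambda^{-1/2}))\,n^3/\lambda$.
\end{proposition}
\begin{proof}
Put $k=\floor{\lambda-\sqrt\lambda}$ and split $X$ into $\ceil{n/k}$ intervals of at most $k$ elevations. In each interval form the common refinements by adding one elevation at a time. A set $T$ of $j$ consecutive elevations has $p(T)\le C^{j-1}$, so an interval contributes at most $nC^k$ to~(\ref{weight}). Join the intervals by any binary tree of common refinements, each node of which contributes at most $n^2$, and attach the root. The weight is at most $\ceil{n/k}\,n^2(1+C^{-\sqrt\lambda})$.
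\end{proof}

For the lower bound, choose numbers $a_{e,1},\dots,a_{e,C}\in X$ and colours $c(e,x)\in\{1,\dots,C\}$, all uniformly and independently. Define a $C$-valued family by
$$f_0=0,\qquad f_e(x)=f_{e-1}(x)+a_{e,c(e,x)}.$$
For $x\ne x'$, let $R(e,x,x')$ be the number of $j\in X$ with $f_j(x)-f_j(x')\equiv f_e(x)-f_e(x')\pmod n$.

\begin{lemma}\label{runs}
Let $\rho=\lambda^{-1/2}$ and $q=(\lambda+10C\sqrt\lambda)/(1-\rho)$. Then $\Pr(R(e,x,x')>q)\le\rho/n$.
\end{lemma}
\begin{proof}
The residues $W_j=(f_j(x)-f_j(x'))\bmod n$ have independent increments. With probability $1/C$ the two colours agree and the increment is zero. Otherwise the increment is uniform in $\mathbb Z_n$.

Continue $W_e,W_{e+1},\dots$ indefinitely by the same rule, and cut it into runs at the steps where the colours differ. The run lengths are independent, and each equals $i\ge1$ with probability $(1-1/C)C^{1-i}$. The values of $W_j-W_e$ on the runs after the first are uniform, independent of each other, and independent of the lengths. For $z=C^{1-\rho}$, the expectation of $z^{\text{length}}$ for one run is
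$$G=\frac{(C-1)z}{C-z}=\frac{C-1}{C^\rho-1}\le\frac{C\sqrt\lambda}{\ln C}.$$

Let $R_+$ count the indices $e\le j\le N$ with $W_j=W_e$. They lie in the first $n$ runs, so
$$\mathbb E\,z^{R_+}\le G(1+G/n)^n\le\exp(2G).$$
The corresponding count $R_-$ for $j\le e$ is independent of $R_+$ and satisfies the same bound. Since $R\le R_++R_-$, we get $\mathbb E\,z^R\le\exp(4G)\le C^{9C\sqrt\lambda}$. By Markov's inequality,
$$\Pr(R>q)\le C^{9C\sqrt\lambda-(1-\rho)q}=C^{-C\sqrt\lambda}/n\le\rho/n.$$
\end{proof}

\begin{theorem}\label{sharp}
For fixed $C\ge2$, the maximum of each of $\muor(f)$, $\mu(f)$ and $\tau(f)$ over all $C$-valued families is
$$\left(1+O\Big(\frac1{\sqrt{\log n}}\Big)\right)\frac{n^3}{\log_Cn}.$$
\end{theorem}
\begin{proof}
By proposition~\ref{few_upper}, it remains to bound $\muor$ from below for one family. Call $(e,x)$ marked if $R(e,x,x')\le q$ for all $x'\ne x$. By lemma~\ref{runs}, the expected number of marked pairs is at least $(1-\rho)n^2$. Fix a family with at least this many. For each marked pair $(e,x)$, mark the pixel in column $x$ on every line of elevation $e$.

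In any circuit, proposition~\ref{marks}(1) gives at least $(1-\rho)n^3-n^2$ pairs (gate, line). A gate occurring in one of them contains two pixels of a line of elevation $e$, in columns $x\ne x'$ with $(e,x)$ marked. It is therefore contained in at most $R(e,x,x')\le q$ lines. So there are at least $((1-\rho)n^3-n^2)/q$ gates, and $q=\lambda+O(\sqrt\lambda)$.
\end{proof}

\section{Ensembles of nearly straight lines}\label{near}

\subsection{Perturbed rounding}

\begin{proposition}\label{perturb}
Suppose that $\xi\colon X^2\to\mathbb R$ vanishes outside $J^2$ and changes by at most $\frac14$ when one argument changes by $1$. Then
\begin{equation}\label{perturbed}
f_e(x)=[ex/N+\xi(e,x)]
\end{equation}
is a regular family of deviation at most $\frac12+\max|\xi|$.
\end{proposition}
\begin{proof}
When $x$ increases by $1$, the expression in brackets increases by $e/N$ if $e\notin J$, and by a number within $\frac14$ of $e/N$ if $e\in J$. In both cases the increase lies in $[0,1]$, so the rounded value increases by $0$ or $1$. The same argument applies to $e$. The endpoint conditions hold because $0,N\notin J$, and the bound on the deviation is immediate.
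\end{proof}

\begin{remark}\label{barrier}
In a regular family, $\floor{\Lambda/2}+1$ adjacent columns admit at most $\sqrt n$ sequences of increments. So they form a flat pair with at least $\sqrt n$ elevations. The same holds with columns and elevations exchanged. The standard bound $\Omega(n^3/kl)$ assumes that no $k$ pixels lie on $l$ common lines, and hence cannot give more than order $n^3/\log^2n$ here.
\end{remark}

In each of these large flat pairs, one side has a short description. We now construct a family in which this is true of every flat pair, and in which a flat pair with short descriptions on both sides has small area.

\subsection{A multiscale family}

Let $m=\floor{\log_4(N/32)}$ and fix an integer $1\le K\le m$. Note that $2K\le\Lambda$. Put
$$Z=\{z\in\mathbb Z:\ 0\le z<4^m,\ \ z\bmod4^k\ge2^k-1\text{ for all }0\le k<K\},\qquad Y=\ceil{3N/8}+8Z.$$
Then $Y\subseteq[3N/8,5N/8]$ and
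\begin{equation}\label{Ysize}
|Y|\ge4^m\Big(1-\sum_{k\ge1}\frac{2^k-1}{4^k}\Big)=\frac{4^m}3>\frac N{384}.
\end{equation}
For $y=\ceil{3N/8}+8z\in Y$ and $0\le k<K$, put $b_k(y)=\floor{z/4^k}$. The level sets of $b_k$ are the \emph{$k$-blocks}. The $0$-blocks are single points, and each $k$-block with $k\ge1$ consists of at most four $(k-1)$-blocks. If $z<z'$ correspond to different $k$-blocks, then $z'-z\ge(z'\bmod4^k)+1\ge2^k$. So different $k$-blocks are at distance at least $2^{k+3}$.

Choose independent uniform bits $\beta_k(i,j)$, one for each level $k$ and each ordered pair of $k$-blocks. Define
$$\xi_0(e,x)=\sum_{k=0}^{K-1}2^k\beta_k\big(b_k(e),b_k(x)\big),\qquad(e,x)\in Y^2.$$

\begin{proposition}\label{extend}
For every choice of the bits there is a regular family $f$ of deviation less than $2^K$ such that $f_e(x)=g_e(x)+\xi_0(e,x)$ on $Y^2$.
\end{proposition}
\begin{proof}
Take distinct $v,v'\in Y^2$, and let $k$ be the highest level at which their pairs of blocks differ. Then $|\xi_0(v)-\xi_0(v')|<2^{k+1}\le\frac14|v-v'|_1$, where $|\cdot|_1$ is the $\ell_1$ norm. Use the standard Lipschitz extension~\cite{McShane}
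$$\xi(v)=\max\Big(0,\ \max_{v'\in Y^2}\big(\xi_0(v')-\tfrac14|v-v'|_1\big)\Big).$$
It agrees with $\xi_0$ on $Y^2$, is $\frac14$-Lipschitz, and takes values in $[0,2^K-1]$. It vanishes outside $J^2$, since there $\frac14|v-v'|_1\ge N/32\ge2^K$. Apply proposition~\ref{perturb}, and note that $\xi_0$ is integer-valued.
\end{proof}

For nonempty $S\subseteq Y$, let $\nu_k(S)$ be the number of $k$-blocks meeting $S$, minus one. Put
$$H(S)=\sum_{k=0}^{K-1}\nu_k(S).$$
The sequence $\nu_k(S)$ is nonincreasing in $k$, and $\nu_0(S)=|S|-1$. A single point has $H=0$, and adding a point increases $H$ by at most $K$.

\begin{proposition}\label{describe}
For $t\ge0$, at most $2^{3\Lambda(t/K+1)}$ nonempty sets $S\subseteq Y$ have $H(S)\le t$.
\end{proposition}
\begin{proof}
Such a set meets at most $t/K+1$ blocks of the top level $K-1$. They can be chosen in at most $n^{t/K+1}$ ways. Going down the levels, record for each block meeting $S$ which of its sub-blocks meet $S$. This takes four bits per block, and at most $t+K$ blocks meet $S$ on all levels together. So $S$ is determined by its top blocks and a string of $4\floor{t+K}$ bits, padded with zeros if necessary. Finally, $4(t+K)\le2\Lambda(t/K+1)$.
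\end{proof}

\begin{proposition}\label{prob}
For nonempty $S,T\subseteq Y$, the probability that $(S,T)$ is flat is at most
$$\min\big(2^{-(|S|-1)(|T|-1)},\ 2^{-H(S)H(T)/K}\big).$$
\end{proposition}
\begin{proof}
Fix $x_0\in S$ and $e_0\in T$. On every level $k$, expose the bits $\beta_k(b_k(e_0),\cdot)$ and $\beta_k(\cdot,b_k(x_0))$. This determines $f_{e_0}(x)$ for $x\in S$ and $f_e(x_0)$ for $e\in T$. Flatness requires
$$f_e(x)=f_e(x_0)+f_{e_0}(x)-f_{e_0}(x_0)\qquad(e\in T,\ x\in S).$$
These equations prescribe $\xi_0(e,x)$, and hence all of its binary digits. On level $k$ they prescribe $\nu_k(S)\nu_k(T)$ distinct unexposed bits. So the probability is at most $2^{-\sigma}$, where $\sigma=\sum_k\nu_k(S)\nu_k(T)$.

The term $k=0$ gives $\sigma\ge(|S|-1)(|T|-1)$. Both sequences are nonincreasing, so Chebyshev's sum inequality gives $\sigma\ge H(S)H(T)/K$.
\end{proof}

Call a nonempty set $S\subseteq Y$ \emph{simple} if $H(S)\le8\Lambda$.

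\begin{lemma}\label{dichotomy}
The bits can be chosen so that every flat pair $(S,T)$ with $S,T\subseteq Y$ has the following properties.
\begin{enumerate}
\item At least one of $S$ and $T$ is simple.
\item If both are simple, then $|S|\,|T|\le61\Lambda^2/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
A set that is not simple has a subset with $8\Lambda<H\le8\Lambda+K$, obtained by adding its points one at a time. So if the first property fails, two such subsets form a flat pair. By propositions~\ref{describe} and~\ref{prob}, this has probability at most
$$2^{6\Lambda(8\Lambda/K+2)}\cdot2^{-64\Lambda^2/K}=2^{12\Lambda-16\Lambda^2/K}\le n^{-20}.$$

There are at most $2^{6\Lambda(8\Lambda/K+1)}\le2^{51\Lambda^2/K}$ pairs of simple sets. The probability that one of them is flat and has $(|S|-1)(|T|-1)>52\Lambda^2/K$ is at most $2^{-\Lambda^2/K}\le n^{-2}$.

Choose bits for which neither event occurs. A simple set has at most $8\Lambda+1$ points, so a flat pair of simple sets satisfies
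$$|S|\,|T|\le52\Lambda^2/K+16\Lambda+1\le61\Lambda^2/K.$$
\end{proof}

\subsection{Complexity bound}

\begin{theorem}\label{multi}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $2\le\Delta\le n$, some regular family $f$ of deviation at most $\Delta$ has
$$\muor(f)\ge c\,\frac{n^3\log_2\Delta}{\log_2^2n}.$$
\end{theorem}
\begin{proof}
Take $K=\min(m,\floor{\log_2\Delta})$, so that $K\ge\frac13\log_2\Delta$ for large $n$. Let $f$ be given by lemma~\ref{dichotomy} and proposition~\ref{extend}, and consider any circuit computing it. For a node $v$, let $S_v$ be the set of columns in $Y$ that meet $v$. Let $T_v$ be the set of elevations in $Y$ of lines that contain $v$. When both sets are nonempty, the pair $(S_v,T_v)$ is flat by proposition~\ref{flat}.

For each triple $(e,s,x)\in Y\times\mathbb Z_n\times Y$, choose a path from the pixel of $L_{e,s}$ in column $x$ to a node carrying $L_{e,s}$. Every node $v$ on this path is contained in $L_{e,s}$ and has $x\in S_v$, $e\in T_v$. At the start of the path, $S_v=\{x\}$ is simple. At the end, $S_v=Y$ is not simple, by~(\ref{Ysize}). So the path has an edge $v\to v'$ such that $S_v$ is simple and $S_{v'}$ is not. Charge the triple to this edge.

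By lemma~\ref{dichotomy}(1), the set $T_{v'}$ is simple. Since $S_v\subseteq S_{v'}$, the pair $(S_v,T_{v'})$ is flat, and lemma~\ref{dichotomy}(2) gives $|S_v|\,|T_{v'}|\le61\Lambda^2/K$. Every triple charged to this edge has $x\in S_v$ and $e\in T_{v'}$. Its shift $s$ is determined by $e$ and the condition $v\subseteq L_{e,s}$. Hence an edge is charged at most $61\Lambda^2/K$ times.

There are two edges per gate and $n|Y|^2$ triples. The number of gates is therefore at least $n|Y|^2K/(122\Lambda^2)$, and~(\ref{Ysize}) completes the proof.
\end{proof}

\begin{corollary}
For fixed $0<\delta\le1$, the maximum of $\mu(f)$ over regular families of deviation at most $n^\delta$ is $\Theta(n^3/\log n)$. The same holds for $\muor$ and $\tau$.
\end{corollary}

\subsection{Deviation close to one half}

\begin{theorem}\label{half}
For every $0<\eta\le\frac14$ and all $n\ge n_0(\eta)$, some regular family $f$ of deviation at most $\frac12+\eta$ has
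$$\muor(f)\ge\frac{\eta^3}{2000}\cdot\frac{n^3}{\log_2^2n}.$$
\end{theorem}
\begin{proof}
In~(\ref{perturbed}), choose $\xi(e,x)\in\{0,\eta\}$ uniformly and independently on $J^2$, and put $\xi=0$ elsewhere. Proposition~\ref{perturb} applies. Call $(e,x)\in J^2$ \emph{ambiguous} if $\theta(e,x)\ge1-\eta$. On ambiguous pairs the differences $f_e(x)-g_e(x)$ are independent uniform bits, and on all other pairs they vanish. In particular, the depth~(\ref{depth}) of any pixel of a line lies in $[-\eta,1)$.

Let $r=\ceil{3\Lambda}$. Suppose $|S|=|T|=r$ and all pairs in $T\times S$ are ambiguous. After one column and one elevation are exposed, flatness of $(S,T)$ prescribes the remaining $(r-1)^2$ bits. Since $n^{2r}2^{-(r-1)^2}<1$, we can fix $f$ so that no such pair $(S,T)$ is flat.

On a line of elevation $e$, mark the pixel in column $x$ if $(e,x)\in J^2$ and $\theta(e,x)\in[1-\frac{2\eta}3,1-\frac\eta3)$. By proposition~\ref{weyl}, all lines together carry $(\eta/12+o(1))n^3$ marks. By proposition~\ref{marks}(2), any circuit has at least
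$$(\eta/12-o(1))\,n^3/r$$
pairs $(P,\ell)$ in which the gate $P$ lies in the line $\ell$ and contains at least $r$ of its marked pixels.

Fix a gate $P$. Cut $[-\eta,1)$ into at most $4/\eta$ half-open intervals of length at most $\eta/3$. The \emph{type} of a line $\ell\supseteq P$ is the pair of intervals containing the values of $u_\ell$ at the leftmost and rightmost pixels of $P$. The difference $u_\ell-u_{\ell'}$ is an affine function of $x$ alone. So for two lines of the same type, it is less than $\eta/3$ in absolute value on all of $P$.

Suppose that $P$ contains $r$ marked pixels of $\ell$, with column set $S$. For any line of the same type with elevation $e'\in J$, we get $\theta(e',x)\in(1-\eta,1)$ for all $x\in S$. By proposition~\ref{flat} and the choice of $f$, there are fewer than $r$ such lines. Only lines with elevation in $J$ carry marks, so $P$ occurs in at most $16r/\eta^2$ pairs. The circuit therefore has at least $(\eta^3/192-o(1))\,n^3/r^2$ gates, and $192\cdot9<2000$.
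\end{proof}

\section{The Hough ensemble}\label{exact}

In this section $f=g$. The depth of a pixel of a line is then exactly $\theta(e,x)$, so it lies in $[0,1)$.

\subsection{Separated circuits}

\begin{definition}
A gate is separated if, in the lift of its pattern, its two operands lie strictly on opposite sides of some straight line. A circuit is separated if all its gates are.
\end{definition}

The patterns of a separated circuit need not be connected, and the circuit need not be shift-invariant.

\begin{proposition}\label{treesep}
If $g$ has a partition tree of weight $\omega$, then it is computed by a separated circuit with at most $\omega$ gates.
\end{proposition}
\begin{proof}
Replace every node other than the root by $\Lens_T$, where $T$ is the set of elevations of the leaves below it. The old node refines the new one, so by~(\ref{weight}) the weight does not increase.

Consider an edge $\Lens_T\to\Lens_{T'}$ and a pattern $P\in\Lens_{T'}$ that consists of $r$ parts of $\Lens_T$. Lift $P$ to the plane. Two of its pixels $(x,y)$ and $(x',y')$, with $x>x'$, lie on a common line of elevation $e$ exactly when
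$$y-y'\equiv g_e(x)-g_e(x')\pmod n.$$
Both sides are between $0$ and $n-1$, so this congruence is an equality. It says that the two pixels lie in the same one of the planar strips
$$0\le ex/N+\tfrac12+s-y<1,\qquad s\in\mathbb Z.$$

Thus the $r$ parts are the classes into which a collection of half-planes cuts $P$. Any union of two or more parts is split by one of these half-planes into two nonempty unions of parts. As the sets are finite, a small shift of the boundary makes the separation strict. Splitting recursively, we assemble $P$ from its parts with $r-1$ separated gates. For an edge leaving the root, the parts are single pixels in different columns, and vertical lines do the same job. Summing over patterns and edges gives the weight of the tree.
\end{proof}

\subsection{Pixels near the boundary of a strip}

Put
$$D=\tfrac12N^{1/3},\qquad\varepsilon=\tfrac18N^{-1/3},\qquad\text{so that}\qquad 4\varepsilon D=\tfrac14,\quad D^2/N=2\varepsilon.$$
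Call an integer $0\le t<N$ \emph{good} if $\|td/N\|\ge2\varepsilon$ for all integers $1\le d\le D$. On a line of elevation $e$, mark the pixel in column $x$ if both $e$ and $x$ are good and $\theta(e,x)<\varepsilon$.

\begin{proposition}\label{manymarks}
All lines together carry at least $(\frac1{16}-o(1))\,n^{8/3}$ marks.
\end{proposition}
\begin{proof}
For a fixed $d$, the residue $td\bmod N$ takes each of its equally spaced values $\gcd(d,N)\le d$ times. So at most $4\varepsilon N+d$ values of $t$ have $\|td/N\|<2\varepsilon$. Hence at most $N/4+D^2$ of the integers $0\le t<N$ are not good.

Apply proposition~\ref{count} to all pairs, to the pairs in which $e$ is not good, and, by symmetry, to those in which $x$ is not good. The number of pairs of good $e,x$ with $\theta(e,x)<\varepsilon$ is at least
$$\varepsilon N^2-2\varepsilon N(N/4+D^2)-6N^{3/2}=\big(\tfrac1{16}-o(1)\big)n^{5/3}.$$
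Each such pair gives a mark on $n$ lines.
\end{proof}

The next lemma says that the marked pixels of a pattern are ordered like the points where tangent lines touch a concave curve.

\begin{lemma}\label{order}
Let a pattern $P$ lie in lines $\ell,\ell'$ of elevations $e>e'$. Let $a\in P$ be marked on $\ell$, and let $a'\in P$ be marked on $\ell'$. Then their columns satisfy $x\le x'$.
\end{lemma}
\begin{proof}
Write $u,u'$ for the two depth functions. By~(\ref{depth}),
$$u(a')+u'(a)+\frac{(e-e')(x-x')}N=u(a)+u'(a')<2\varepsilon.$$
Suppose $x>x'$. Then all three terms on the left are nonnegative, so each of them is less than $2\varepsilon$. It follows that
$$\Big\|\frac{e(x-x')}N\Big\|\le|u(a)-u(a')|<2\varepsilon,\qquad
\Big\|\frac{x(e-e')}N\Big\|\le|u(a)-u'(a)|<2\varepsilon.$$
Since $e$ and $x$ are good, $x-x'>D$ and $e-e'>D$. The third term then exceeds $D^2/N=2\varepsilon$, a contradiction.
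\end{proof}

\begin{lemma}\label{four}
For a separated gate, at most four lines contain the gate and have a marked pixel in each of its operands.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a straight line separating the lifted operands. The separation is strict, so we may assume that $\Gamma$ is not vertical. Let $\kappa$ be its slope. If there were five lines as in the statement, three of them, $\ell_1,\ell_2,\ell_3$ with elevations $e_1>e_2>e_3$, would have slopes $e_i/N$ all at least $\kappa$ or all at most $\kappa$. Write $u_i$ for their depth functions.

For each $i$, join two pixels marked on $\ell_i$, one from each operand, by a segment $\sigma_i$. Its endpoints are in different columns. It crosses $\Gamma$ at an interior point $z_i$, and $u_i(z_i)<\varepsilon$ because $u_i$ is affine. By lemma~\ref{order}, the horizontal projections of $\sigma_1,\sigma_2,\sigma_3$ follow each other from left to right and share at most endpoints. So $z_1$ is to the left of $z_3$.

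Suppose that all three slopes are at least $\kappa$. Then $u_3$ is nondecreasing along $\Gamma$ from left to right, so $u_3(z_1)<\varepsilon$. Hence some endpoint $a$ of $\sigma_1$ has $u_3(a)<\varepsilon$. This pixel lies on $\ell_3$, and both its column and $e_3$ are good. So $a$ is marked on both $\ell_1$ and $\ell_3$. If all three slopes are at most $\kappa$, then $u_1$ is nonincreasing along $\Gamma$ and $u_1(z_3)<\varepsilon$. In the same way, some endpoint $a$ of $\sigma_3$ is marked on both $\ell_1$ and $\ell_3$.

In either case, apply lemma~\ref{order} to $\ell_1,\ell_2$ and to $\ell_2,\ell_3$. It puts both endpoints of $\sigma_2$ in the column of $a$, which is impossible.
\end{proof}

\subsection{Complexity bound}

\begin{theorem}\label{hough}
Every separated circuit computing the Hough family has at least $(\frac1{64}-o(1))\,n^{8/3}$ gates. The dyadic tree for this family has weight at most $\frac{20}3n^{8/3}$. Consequently,
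$$\big(\tfrac1{64}-o(1)\big)\,n^{8/3}\le\tau(g)\le\tfrac{20}3\,n^{8/3}.$$
\end{theorem}
\begin{proof}
By propositions~\ref{marks}(1) and~\ref{manymarks}, there are at least $(\frac1{16}-o(1))n^{8/3}-n^2$ pairs (gate, line) in which the line contains the gate and has a marked pixel in each operand. By lemma~\ref{four}, a gate occurs in at most four of them. This proves the first claim, and proposition~\ref{treesep} transfers it to partition trees.

For the upper bound, note that $g_{e+j}(x)-g_e(x)=\floor{\theta(e,x)+jx/N}$. By proposition~\ref{cubic}, an interval $T$ of at most $2^k$ elevations has $p(T)\le\min(8^k,n)$. A node of level $k$ with two children covers more than $2^{k-1}$ elevations, so there are at most $2n/2^k$ such nodes. Use~(\ref{weight}) and~(\ref{types}), and split the sum at $2^k=n^{1/3}$:
\begin{equation}\label{sum}
\omega\le2n^2\sum_{k\ge1}\min\big(4^k,\ n/2^k\big)\le2n^2\big(\tfrac43+2\big)n^{2/3}=\tfrac{20}3n^{8/3}.
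\end{equation}
\end{proof}

When the operation is not commutative, the restriction to separated circuits holds automatically.

\begin{corollary}
Regard the pixels as generators of a free semigroup. The least number of multiplications needed to compute the left-to-right products along all lines~(\ref{lines}) is $\Theta(n^{8/3})$.
\end{corollary}
\begin{proof}
Every intermediate product used in an output is a run of consecutive pixels of a line. Its two factors are separated by a vertical line, so theorem~\ref{hough} gives the lower bound. For the upper bound, use the symmetry $g_e(x)=g_x(e)$. It shows that the lines have at most $n\min(8^k,n)$ different restrictions to a dyadic interval of at most $2^k$ columns. Each is obtained by at most one multiplication from restrictions to the two halves. The total is bounded by~(\ref{sum}).
\end{proof}

\begin{remark}\label{ties}
Every family of deviation at most $\frac12$ has $\tau(f)=O(n^{8/3})$. Such a family can differ from $g$ only where $\theta(e,x)=0$, which requires $e,x<N$. Letting $t\to0$ in proposition~\ref{count} shows that there are at most $2N^{3/2}$ such pairs. On each level of the dyadic tree, each of them adds at most one to the sum of the numbers $p(T)$. So the weight grows by $O(n^{5/2}\log n)$.
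\end{remark}

\section{Discussion}\label{discussion}

We have worked with lines that wrap around the image. The lower bounds of theorems~\ref{multi} and~\ref{half}, and the bound for separated circuits, also hold for lines cut off at the border, with a loss of at most $n^2$ gates. Indeed, in a regular family the wrapped line with shift $0\le s<n$ is the union of the cut-off lines with shifts $s$ and $s-n$. When both are nonempty, a vertical line separates them.

Theorem~\ref{half} and remark~\ref{ties} show that the worst-case complexity of regular families jumps at deviation $\frac12$. There it is $O(n^{8/3})$, and at any larger fixed deviation it is $n^{3-o(1)}$. So a polynomial improvement on the estimate of~\cite{Kh} must use more than connectivity, monotonicity and a fixed tolerance in the rounding. This is consistent with the fast algorithms of~\cite{Brady,KN}, which choose their own patterns within the tolerance. Our hard families are obtained at random, and we do not have explicit ones.

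Two gaps remain. For a fixed deviation greater than $\frac12$, we have placed the worst-case complexity only between the orders $n^3/\log^2n$ and $n^3/\log n$. The proof of theorem~\ref{multi} stores one random bit per scale in each value $f_e(x)$, and bounded deviation leaves room for only boundedly many scales. Also, theorem~\ref{hough} does not determine $\mu(g)$. It shows that any addition circuit of size $o(n^{8/3})$ for the exact transform has to add patterns whose convex hulls intersect, and so cannot come from a partition tree.

\end{document}
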